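\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\xmin}{x_{\min}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ub}{\overline{U}}
\newcommand{\OneMax}{\textsc{OneMax}}

\title{General Drift Analysis with Near-Optimal Tail Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The general drift theorem of Lehre and Witt bounds the tails of a hitting time from an estimate of a one-step moment-generating function. That estimate has to be uniform over all positions of the process. We prove a drift theorem in which the estimate, or simply the drift, may depend on the position arbitrarily. For every drift function, starting point and time, both tail bounds are optimal up to a logarithmic factor: if $p$ is the largest tail probability that the hypothesis permits, then our bound lies between $p$ and $ep\ln(e/p)$. Earlier sharp results needed convexity or monotonicity assumptions on the drift function. The proof shows that worst-case tails have a log-concavity property in time, and that the worst upper tail comes from processes that never move away from the target. The tail bounds of Lehre and Witt's theorem follow as special cases. As applications, we obtain a doubly exponential lower tail for multiplicative drift, which addresses a problem raised by Lengler, and the exact exponent of a stretched-exponential tail.
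\end{abstract}

\section{Introduction}

Drift analysis turns information about single steps of a stochastic process $(X_t)$ into information about the time $T$ at which the process reaches a target, say the state~$0$. Building on work of Hajek~\cite{Hajek} and of He and Yao~\cite{HeYao}, it has become the main tool in the runtime analysis of randomized search heuristics; see the surveys~\cite{Lengler,KoetzingSurvey}. Typically one knows that the expected progress $E(X_t-X_{t+1}\mid\F_t)$ is at least, or at most, $h(X_t)$. We ask what such a condition implies about the tails of~$T$.

Answers are known when $h$ has a special shape. Doerr and Goldberg~\cite{DG} treat linear~$h$, and K\"otzing and Witt~\cite{KW} give fixed-budget bounds for convex~$h$. Douc, Fort, Moulines and Soulier~\cite{DFMS} obtain subgeometric bounds for concave non-decreasing~$h$. Karp~\cite{Karp} bounds the upper tail when the process never increases and $h(x)/x$ is non-increasing. Chaudhuri and Dubhashi~\cite{CD} remove the second assumption at the price of a weaker bound. (The last two papers also allow a state-dependent cost per step, which we do not consider.) For constant $h$, K\"otzing~\cite{KoetzingConc} proves concentration under additional restrictions on the step size.

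The most general result is due to Lehre and Witt~\cite[Theorem~2]{LW}. They apply a transformation~$g$ and require the moment-generating function (mgf.) of $g(X_t)-g(X_{t+1})$ to be at most a number $\beta(t)$, which may depend on the time but not on the position. Their corollary in terms of the drift alone requires $h'\ge\lambda>0$ for the upper tail and $h'\le-\lambda$ for the lower tail. In their application to \OneMax{} the mgf.\ does depend on the position, and an induction over phases is needed to trade position for time. Commenting on this, Lengler~\cite{Lengler} notes the lack of an easy and comprehensive lower tail bound for multiplicative drift.

Our main result, Theorem~\ref{thm:main}, determines both worst-case tails for \emph{every} $h$, up to a factor that is logarithmic in the tail probability. In particular, it always gives the correct exponent, including the leading constant. A position-dependent mgf.\ bound is a drift condition for a transformed process, so such bounds are covered with the same guarantee. The theorem comes with explicit integral formulas. These are always valid, and they are near-optimal whenever the drift does not exceed the distance to the next lower state, for example for integer-valued processes with $h\le1$.

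Several ingredients are classical. Exponential supermartingales are used in~\cite{Hajek,LW}, and our integral formulas extend the observation in~\cite[Corollary~3]{LW} that $\exp(\lambda\int 1/h)$ is concave if $h'\ge\lambda$. Describing optimal values by concave majorants is standard in gambling theory~\cite{DS}. Counting sign changes comes from total positivity~\cite{Karlin}, and comparing functions by concave transformations from Pratt~\cite{Pratt}. Log-concavity of passage times is known for birth--death processes~\cite{Keilson}, and Chernoff bounds are known to be nearly tight for log-concave laws (see, e.g.,~\cite{BC}). Our new step is to count sign changes in the nonlinear recursion for the worst-case tail. This yields log-concavity and monotone extremal processes with no assumption on the shape of~$h$.

Section~\ref{sec:prel} defines the worst-case tails. Section~\ref{sec:main} states and proves the drift theorem, and Section~\ref{sec:appl} applies it. Appendix~\ref{app:special} derives the tail bounds of~\cite[Theorem~2]{LW}, including their time-dependent form.

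\section{Preliminaries}\label{sec:prel}

Fix a Borel set $S\subseteq[0,\infty)$ with $0\in S$ and $S^+:=S\setminus\{0\}\neq\emptyset$. Let $\xmin:=\inf S^+$, which may be~$0$. Fix a Borel function $h$ on $S$ with $0\le h(y)\le y$, and put $m(y):=y-h(y)$. The restriction $h(y)\le y$ is harmless, as the drift of a non-negative process cannot exceed its state.

We study $S$-valued processes $(X_t)_{t\ge0}$ adapted to a filtration $(\F_t)$, with hitting time $T:=\min\{t\mid X_t=0\}$. They need not be Markovian or monotone. The conditions used for the upper and the lower tail are
\begin{align}
E(X_t-X_{t+1}\mid\F_t)&\ge h(X_t)\quad\text{on }\{T>t\}\text{, for all }t,\tag{U}\label{U}\\
E(X_t-X_{t+1}\mid\F_t)&\le h(X_t)\quad\text{on }\{T>t\}\text{, for all }t.\tag{L}\label{L}
\end{align}
Whenever \eqref{L} is considered, $S$ is assumed bounded, $b:=\sup S$, and $I$ is the convex hull of~$S$.

These conditions include position-dependent mgf.\ bounds. Let $Y_t\ge0$ be a possibly unbounded process that vanishes exactly on the target, such as $g(X_t)$ in~\cite{LW}, and let $\lambda>0$. For $\beta\le 1$, the bound $E(e^{-\lambda(Y_t-Y_{t+1})}\mid\F_t)\le\beta(Y_t)$ is \eqref{U} for the process $e^{\lambda Y_t}-1$, with drift bound $(1-\beta(Y_t))e^{\lambda Y_t}$. For $\beta\ge1$, the bound $E(e^{\lambda(Y_t-Y_{t+1})}\mid\F_t)\le\beta(Y_t)$ is \eqref{L} for the bounded process $1-e^{-\lambda Y_t}$, with drift bound $(\beta(Y_t)-1)e^{-\lambda Y_t}$.

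The best bounds that any theorem could deduce from \eqref{U} and \eqref{L} are
\begin{align*}
P_t(x)&:=\sup\{\Pr(T>t)\mid \text{\eqref{U} holds and }E(X_0)\le x\},&&x\ge0,\\
Q_t(x)&:=\sup\{\Pr(T\le t)\mid \text{\eqref{L} holds and }E(X_0)\ge x\},&&x\in I.
\end{align*}
Here $t$ is an integer, so $P_t=1$ and $Q_t=0$ for $t<0$. If the start $X_0=y\in S^+$ is prescribed exactly, the corresponding suprema are $P_{t-1}(m(y))$ and $Q_{t-1}(m(y))$, as one sees by viewing the process from time~$1$. We write $P_t^F,Q_t^F$ when the state space is restricted to a finite set $F\subseteq S$ containing $0$ and a positive state, and $P_t^M$ when it is restricted to $S\cap[0,M]$.

\begin{lemma}\label{lem:rec}
Let $t\ge0$.
\begin{enumerate}
\item[(i)] $P_t$ is the least concave non-decreasing function $f\ge0$ on $[0,\infty)$ with $f(y)\ge P_{t-1}(m(y))$ for all $y\in S^+$.
\item[(ii)] $Q_t$ is the least concave non-increasing function $f\ge0$ on $I$ with $f(0)\ge1$ and $f(y)\ge Q_{t-1}(m(y))$ for all $y\in S^+$.
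\item[(iii)] $P_t(x)$ and $Q_t(x)$ are the increasing limits of $P^F_t(x)$ and $Q^F_t(x)$ along the finite sets $F\subseteq S$, directed by inclusion.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $f_t$ by the recursion in (i), starting from $f_{-1}=1$. The least function exists because the constant $1$ qualifies and the requirements are preserved by pointwise infima. We claim that $\Pr(T>t\mid\F_0)\le f_t(X_0)$ under \eqref{U}. This is clear on $\{X_0=0\}$. On $\{X_0>0\}$, induction applied to the shifted process and Jensen's inequality give
\[
\Pr(T>t\mid\F_0)\le E(f_{t-1}(X_1)\mid\F_0)\le f_{t-1}(m(X_0))\le f_t(X_0).
\]
Using Jensen's inequality once more, $P_t\le f_t$.

Let $P_t^*:=\sup_FP_t^F\le P_t$. This function is non-decreasing. It is concave, since an initial coin toss can choose between two processes. Prefixing a process by one step in state $y$ shows $P^*_t(y)\ge P^*_{t-1}(m(y))$. Hence $f_t\le P_t^*$ by induction, and $f_t=P_t^*=P_t$.

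The same argument applies to $Q_t$, with $f_{-1}=0$ and the event $\{T\le t\}$. Now $f_{t-1}$ is non-increasing and $E(X_1\mid\F_0)\ge m(X_0)$, and the requirement $f(0)\ge1$ accounts for $\{X_0=0\}$.
\end{proof}

\section{General Drift Theorem}\label{sec:main}

Lemma~\ref{lem:rec} expresses the worst-case tails through $t$ nested concave majorants, which is of little direct use. We replace this recursion by time-independent potentials. For the upper tail it is essential that a potential only has to work below some level~$M$. The levels are combined afterwards by a single concave majorant, and this is what allows tails that are heavier than exponential.

\begin{definition}\label{def:pot}
For $M\in S^+$ and $0\le\eta\le1$, an \emph{upper $(\eta,M)$-potential} is a concave non-decreasing function $W\colon[0,M]\to[0,\infty)$ such that
\[
W(y)\ge1\quad\text{and}\quad W(m(y))\le(1-\eta)W(y)\qquad\text{for all }y\in S^+,\ y\le M.
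\]
For $\eta>0$, a \emph{lower $\eta$-potential} is a concave non-increasing function $W\colon I\to[0,\infty)$ with $W(0)=1$ and $W(m(y))\le(1+\eta)W(y)$ for all $y\in S^+$. Taking infima over $\eta$ and the respective potentials, put
\[
U_t(M):=\inf\,(1-\eta)^tW(M),\qquad L_t(x):=\inf\,(1+\eta)^tW(x).
\]
Let $\Ub_t$ be the least concave non-decreasing non-negative function on $[0,\infty)$ that is at least $U_t$ on~$S^+$.
\end{definition}

Explicit potentials come from two tilted versions of the drift function,
\begin{align*}
h_{\eta,M}(z)&:=\inf\{h(y)-\eta(y-z)\mid y\in S,\ z\le y\le M\},\\
h^{\eta}(z)&:=\sup\{h(y)+\eta(y-z)\mid y\in S,\ z\le y\}.
\end{align*}
Let $\rho(M):=\inf\{h(y)/y\mid y\in S^+,\,y\le M\}$. We call the drift \emph{slow} if all bounded subsets of $S$ are finite and no open interval $(m(y),y)$ contains a state. Finally, let $\phi(p):=ep\ln(e/p)$ and $\phi(0):=0$. This function is increasing and concave on $[0,1]$.

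\begin{theorem}[General Drift Theorem, Near-Optimal Tails]\label{thm:main}
For all $S$ and $h$ as in Section~\ref{sec:prel} and all integers $t\ge0$, the following hold.
\begin{enumerate}
\item[(i)] Condition \eqref{U} and $E(X_0)\le x$ imply $\Pr(T>t)\le\Ub_t(x)$. More precisely,
\[
P_t(x)\le\Ub_t(x)\le\phi(P_t(x))\qquad\text{for all }x\ge0.
\]
\item[(ii)] Condition \eqref{L} and $E(X_0)\ge x$ imply $\Pr(T\le t)\le L_t(x)$. More precisely,
\[
Q_t(x)\le L_t(x)\le\phi(Q_t(x))\qquad\text{for all }x\in I.
\]
\item[(iii)] For $M\in S^+$ and $x\in I$, with the term for $\eta=0$ read as $1$,
\begin{align}
U_t(M)&\le\inf_{0\le\eta\le\rho(M)}(1-\eta)^t\exp\left(\int_{\xmin}^M\frac{\eta}{h_{\eta,M}(z)}\dd z\right),\label{eq:U}\\
L_t(x)&\le\inf_{\eta>0}\,(1+\eta)^t\exp\left(-\int_0^x\frac{\eta}{h^\eta(z)}\dd z\right).\label{eq:L}
\end{align}
\item[(iv)] If the drift is slow, then \eqref{eq:U} and \eqref{eq:L} are equalities.
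\end{enumerate}
\end{theorem}

The majorant is easy to estimate. Potentials can be restricted to lower levels, so $U_t$ is non-decreasing. For $x\in S^+$ it follows that
\begin{equation}\label{eq:K}
K\le\Ub_t(x)\le2K,\qquad\text{where }K:=\sup_{M\in S,\,M\ge x}\frac xM\,U_t(M).
\end{equation}
The first inequality is concavity, and the second holds because $z\mapsto K+Kz/x$ majorizes~$U_t$.

\medskip
\noindent\textbf{Special cases.} For multiplicative drift $h(y)=\delta y$ with $\xmin>0$, the choice $\eta=\delta$ gives $h_{\eta,M}(z)=\delta z$. We recover the bound of~\cite{DG},
\begin{equation}\label{eq:mult}
\Pr(T>t)\le(1-\delta)^tE(X_0)/\xmin.
\end{equation}
Additive drift shows that the logarithm in $\phi$ cannot be removed from (i). Let $S=\{0,\dots,n\}$ and $h=1$ on $S^+$. Lemma~\ref{lem:rec} gives $P_t(x)=\min\{1,x/(t+1)\}$ for $0\le t<n$, and then $P_t(n)=(1-1/n)^{t-n+1}$ for $t\ge n$. By (iv), $\Ub_t(n)=\inf_{\eta\le1/n}(1-\eta)^t/(1-\eta(n-1))$. For $t=\tau n$ with $\tau>1$ fixed and $n\to\infty$, these two values tend to $p=e^{1-\tau}$ and $p\ln(e/p)$, respectively.

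\medskip
We prepare the proof with three lemmas. A function \emph{shows the pattern} $(+,-,+)$ if it takes strictly positive, strictly negative and strictly positive values at some points $x_1<x_2<x_3$, in this order. Otherwise it \emph{avoids} the pattern. The pattern $(+,-)$ is defined in the same way.

\begin{lemma}\label{lem:signs}
Let $S$ be finite with maximum $b$, and let $t\ge0$, $\alpha\ge0$ and $c\in\mathbb{R}$. On $[0,b]$,
\begin{enumerate}
\item[(i)] $P_t-\alpha P_{t+1}-c$ avoids $(+,-,+)$;
\item[(ii)] $Q_{t+1}-\alpha Q_t-c$ avoids $(+,-,+)$, and $Q_{t+1}-\alpha Q_t$ avoids $(+,-)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $f\colon S\to\mathbb{R}$ let $\hat f$ be its least concave majorant on $[0,b]$, a piecewise linear function. We first prove:
\begin{equation}\label{eq:vd}
\text{if $\hat f-\hat g$ shows one of the two patterns, then so does $f-g$.}
\end{equation}
Let $D:=\hat f-\hat g$ and suppose $D(p)>0$. There are states $u\le p\le v$ such that $\hat f$ is affine on $[u,v]$ and agrees with $f$ at $u$ and~$v$. Then $D$ is convex on $[u,v]$, so $D\ge D(p)$ on all of $[u,p]$ or on all of $[p,v]$. Hence the component of $\{D>0\}$ containing $p$ contains a state $p'$ with $f(p')=\hat f(p')>\hat g(p')\ge g(p')$. By symmetry, every component of $\{D<0\}$ contains a state where $f<g$. Consecutive points of a pattern lie in disjoint components, which are intervals. Moving the points to these states therefore preserves their order, and \eqref{eq:vd} follows.

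For a non-decreasing map $\mu\colon S\to[0,b]$ and a function $V$ on $[0,b]$, put $\Phi V:=\widehat{V\circ\mu}$. The operator $\Phi$ is monotone, and $\Phi(\alpha V+c)=\alpha\Phi V+c$. Composition with $\mu$ cannot create a pattern. So by \eqref{eq:vd}, if $V-\alpha V'-c$ avoids a pattern, then so does $\Phi V-\alpha\Phi V'-c$.

Since $P_t$ and $Q_t$ are monotone, and the concave majorant of a monotone function is monotone, Lemma~\ref{lem:rec} says that for $t\ge0$
\begin{equation}\label{eq:Phi}
\begin{aligned}
P_{t+1}&=\Phi P_t&&\text{with }\mu(y):=\max\{m(z)\mid z\in S,\ z\le y\},\\
Q_{t+1}&=\Phi Q_t&&\text{with }\mu(y):=\min\{m(z)\mid z\in S,\ z\ge y\}.
\end{aligned}
\end{equation}
It therefore suffices to consider $t=0$.

We have $P_0=\widehat{\mathbf 1_{S^+}}$. The function $\mathbf 1_{S^+}-\alpha P_0\circ\mu-c$ is non-increasing on $S^+$, so it avoids $(+,-,+)$, and \eqref{eq:vd} gives~(i). For (ii), note that $Q_0(x)=1-x/b$ is affine. Thus $Q_1-\alpha Q_0-c$ is concave, and for $c=0$ it is also non-negative at~$b$. These two facts exclude the respective patterns.
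\end{proof}

The first consequence is that steps away from the target are of no use to a process trying to avoid it.

\begin{lemma}\label{lem:mono}
Let $S$ be finite and $t\ge0$. Call $0$ and the points where the slope of $P_t$ changes the \emph{corners} of~$P_t$. For each corner $x$ there is a process satisfying \eqref{U} with $x=X_0\ge X_1\ge\cdots$ and $\Pr(T>t)=P_t(x)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rec}, $P_t$ is piecewise linear and constant beyond $b=\max S$. Each corner $x>0$ is a state with $P_t(x)=P_{t-1}(m(x))$, since otherwise cutting off the corner would contradict minimality. If $t=0$ or $x=0$, take the process that moves from $x$ directly to~$0$.

Assume the claim for $t$, and let $x>0$ be a corner of $P_{t+1}$. We show that
\begin{equation}\label{eq:corner}
\text{$x$ is a corner of $P_t$, or $P_t$ is constant on $[x,\infty)$.}
\end{equation}
If not, $P_t$ is affine with positive slope on some $[u,v]\subseteq[0,b]$ with $u<x<v$. As $x$ is a corner of $P_{t+1}$, we have $P_{t+1}(v)>P_{t+1}(u)$. Choose $\alpha>0$ such that $P_t-\alpha P_{t+1}$ has equal values at $u$ and~$v$. This function is convex and not affine on $[u,v]$, so it is strictly smaller at~$x$. For suitable $c$ this contradicts Lemma~\ref{lem:signs}(i).

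If $m(x)$ is at least the last corner of $P_t$, let $X_1$ be that corner. Otherwise let $X_1$ have mean $m(x)$ and be supported on the largest corner $\le m(x)$ and the smallest corner $\ge m(x)$. In both cases $E(X_1)\le m(x)$ and $E(P_t(X_1))=P_t(m(x))=P_{t+1}(x)$. By \eqref{eq:corner}, $X_1\le x$. Continue from $X_1$ with the process given by the induction hypothesis.
\end{proof}

The second consequence is log-concavity in time. A sequence is \emph{log-concave} if $a_{t}a_{t+2}\le a_{t+1}^2$ for all~$t$.

\begin{lemma}\label{lem:logc}
For arbitrary $S$, $M\in S^+$ and $x\in I$, the sequences $(P^M_t(M))_{t\in\mathbb{Z}}$ and $(Q_t(x))_{t\in\mathbb{Z}}$ are log-concave.
\end{lemma}

\begin{proof}
The inequality is trivial for $t<0$, so let $t\ge0$. By Lemma~\ref{lem:rec}(iii) we may assume that $S$ is finite and, for the first sequence, that $M=b=\max S$. We use \eqref{eq:Phi}.

If $P_{t+1}(b)=0$, then $P_{t+2}(b)=0$ and we are done. Otherwise let $\alpha:=P_t(b)/P_{t+1}(b)$. The function $P_t-\alpha P_{t+1}$ vanishes at $0$ and $b$, so it is non-negative by Lemma~\ref{lem:signs}(i). Applying $\Phi$ gives $P_{t+1}\ge\alpha P_{t+2}$, which at $b$ is the claim.

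The concave function $Q_t$ equals $1$ on some interval $[0,p]$ and is strictly decreasing on $[p,b]$. Since $Q_t\le Q_{t+1}\le1$, we can write $Q_{t+1}=\chi\circ Q_t$ with a non-decreasing function $\chi$ on $[Q_t(b),1]$. The first part of Lemma~\ref{lem:signs}(ii) shows that $\chi$ never lies below a chord, so $\chi$ is concave. The second part shows that $\chi(v)/v$ is non-increasing for $v>0$.

Now $\chi\circ Q_{t+1}$ is concave, and on $S$ it majorizes $\chi\circ Q_t\circ\mu=Q_{t+1}\circ\mu$. Hence $Q_{t+2}\le\chi\circ Q_{t+1}$. For $x<b$ we have $0<Q_t(x)\le Q_{t+1}(x)$, and therefore
\[
\frac{Q_{t+2}(x)}{Q_{t+1}(x)}\le\frac{\chi(Q_{t+1}(x))}{Q_{t+1}(x)}\le\frac{\chi(Q_t(x))}{Q_t(x)}=\frac{Q_{t+1}(x)}{Q_t(x)}.
\]
The case $x=b$ follows by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Statement (i).} Let $W$ be an upper $(\eta,M)$-potential, continued as a constant beyond~$M$. Lemma~\ref{lem:rec}(i) and induction give $P_t^M\le(1-\eta)^tW$. Thus $P_t^M(M)\le U_t(M)$.

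Let $F\subseteq S$ be finite and let $M>0$ be a corner of $P_t^F$. The process from Lemma~\ref{lem:mono} stays in $[0,M]$, so
\[
P_t^F(M)\le P_t^M(M)\le U_t(M)\le\Ub_t(M).
\]
The function $P_t^F$ vanishes at $0$, is affine between corners and is constant after the last one. Hence $P_t^F\le\Ub_t$ everywhere, and Lemma~\ref{lem:rec}(iii) gives $P_t\le\Ub_t$.

For the other inequality, fix $M\in S^+$ and $0<q<1$, and consider
\[
W:=(1-q)\sum_{s\in\mathbb{Z}}q^{-s}P_s^M.
\]
If $W(M)<\infty$, then $W$ is an upper $(1-q,M)$-potential. Indeed, it is concave and non-decreasing. At a state $0<y\le M$ the terms with $s\le0$ sum to~$1$, and $P^M_s(m(y))\le P^M_{s+1}(y)$ gives $W(m(y))\le qW(y)$. With $a_j:=P^M_{t+j}(M)$ we obtain
\[
U_t(M)\le\inf_{0<q<1}(1-q)\sum_{j\in\mathbb{Z}}q^{-j}a_j.
\]
The sequence $(a_j)$ is non-increasing, and it is log-concave by Lemma~\ref{lem:logc}. If it is not constant, Lemma~\ref{lem:chernoff} in Appendix~\ref{app:std} gives $U_t(M)\le\phi(a_0)$. If it is constant, then $a_0=1$ and the same bound follows from $\eta=0$, $W=1$. As $a_0\le P_t(M)$, the concave non-decreasing function $\phi\circ P_t$ majorizes $U_t$ on~$S^+$. Hence it majorizes~$\Ub_t$.

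\textbf{Statement (ii).} Lemma~\ref{lem:rec}(ii) and induction give $Q_t\le(1+\eta)^tW$ for every lower $\eta$-potential, so $Q_t\le L_t$. Conversely, since $Q_s(m(y))\le Q_{s+1}(y)$, the function $W:=(1-q)\sum_{s\ge0}q^sQ_s$ is a lower $\eta$-potential for $1+\eta=1/q$. With $a_j:=Q_{t-j}(x)$ this gives
\[
L_t(x)\le\inf_{0<q<1}(1-q)\sum_{j\in\mathbb{Z}}q^{-j}a_j.
\]
If $(a_j)$ is constant, it is zero, and so is $L_t(x)$. Otherwise Lemmas~\ref{lem:logc} and~\ref{lem:chernoff} give $L_t(x)\le\phi(Q_t(x))$.

\textbf{Statement (iii).} Let $0<\eta\le\rho(M)$ and $w:=h_{\eta,M}/\eta$ on $(0,M]$. The function $w(z)-z$ is non-negative and non-decreasing. We may assume that the integral in \eqref{eq:U} is finite. Put $W(x):=\exp\int_{\xmin}^x\mathrm{d}u/w(u)$ for $0<x\le M$, and $W(0):=W(0+)$.

Fix $z\in(0,M]$. We have $w(u)\ge w(z)+u-z$ for $u\ge z$, and $0<w(u)\le w(z)+u-z$ for $0<u\le z$. Integrating the reciprocals from $z$ to $x$ gives, in both cases,
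\[
W(x)\le W(z)\left(1+\frac{x-z}{w(z)}\right)\qquad(0\le x\le M).
\]
So $W$ has a supporting line from above at each such $z$, and is concave. For a state $0<y\le M$, take $z=y$ and $x=m(y)$. Since $\eta w(y)\le h(y)$, we get $W(m(y))\le(1-\eta)W(y)$. Also $W(y)\ge1$. Thus $W$ is an upper potential, which proves \eqref{eq:U}.

For \eqref{eq:L} let $w:=h^\eta/\eta$ and $W(x):=\exp(-\int_0^x\mathrm{d}u/w(u))$. Now $w(z)+z$ is non-increasing and at least~$b$. So $w(u)\le w(z)-(u-z)$ for $u\ge z$, and the reverse inequality holds for $u\le z$. As before, whenever $w(z)>0$,
\[
W(x)\le W(z)\left(1-\frac{x-z}{w(z)}\right)\qquad(x\in I).
\]
This covers all $z<b$, so $W$ is concave. If $h(y)>0$, then $\eta w(y)\ge h(y)$ gives $W(m(y))\le(1+\eta)W(y)$. If $h(y)=0$, that inequality is trivial.

\textbf{Statement (iv).} Let $W$ be an upper $(\eta,M)$-potential. If $\eta=0$, we only need $W(M)\ge1$, so let $\eta>0$. Concavity gives $W(m(y))\ge W(y)m(y)/y$. Therefore, whether or not the drift is slow,
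\begin{equation}\label{eq:rho}
\eta\le\rho(M).
\end{equation}
Replace $W$ by its linear interpolation between consecutive states. This keeps the values on $S$ and does not increase the others, so $W$ remains a potential. Since the drift is slow, $W$ is now affine on each $[m(y),y]$.

Let $z\in(\xmin,M)\setminus S$ and $d:=W'(z)$. For a state $y\in(z,M]$ let $d_0\le d$ be the left slope at~$y$. Then $d_0h(y)\ge\eta W(y)$ and $W(z)\le W(y)-d_0(y-z)$. Hence
\[
0<\eta W(z)\le d_0\bigl(h(y)-\eta(y-z)\bigr)\le d\bigl(h(y)-\eta(y-z)\bigr).
\]
Minimizing over $y$ gives $(\ln W)'(z)\ge\eta/h_{\eta,M}(z)$. Integration and $W(\xmin)\ge1$ yield equality in \eqref{eq:U}.

Interpolate a lower potential in the same way. For $z\in(0,b)\setminus S$ put $d:=-W'(z)$. For every state $y>z$, concavity gives
\[
d\,h(y)\le W(m(y))-W(y)\le\eta W(y)\le\eta\bigl(W(z)-d(y-z)\bigr).
\]
Hence $-(\ln W)'(z)\le\eta/h^\eta(z)$. As $W$ is continuous, positive on $[0,b)$ and equal to $1$ at $0$, integration yields equality in \eqref{eq:L}.
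\end{proof}

\begin{remark}
If the drift is not slow, the last two computations still apply, without interpolation, to almost all $z\le m(y)$; take for $d_0$ the slope of the chord over $[m(y),y]$. So for every $h$, inequality \eqref{eq:U}, and \eqref{eq:L} for $x<b$, are reversed if the constraint $z\le y$ in the tilted drifts is tightened to $z\le m(y)$. Here $\inf\emptyset=\infty$ and $\sup\emptyset=0$.
\end{remark}

For applications we restate the lower tail in terms of mgfs. Compared with~\cite[Theorem~2(iv)]{LW}, the mgf.\ may now exceed the reference value $1+\eta$. The excess is paid for along the distance to the target rather than in every time step.

\begin{corollary}\label{cor:mgf}
Let $(Y_t)$ be a non-negative adapted process with $Y_0=y_0$, and let $T$ be its hitting time of~$0$. Let $\lambda,\eta>0$, and let $\beta\colon(0,\infty)\to[1,\infty)$ be a Borel function with $E(e^{\lambda(Y_t-Y_{t+1})}\mid\F_t)\le\beta(Y_t)$ on $\{T>t\}$ for all~$t$. Put $\varepsilon(u):=\sup_{v\ge u}(\beta(v)-1-\eta)^+e^{-\lambda(v-u)}$. Then
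\[
\Pr(T\le t)\le(1+\eta)^t\exp\left(-\lambda\int_0^{y_0}\frac{\eta}{\eta+\varepsilon(u)}\dd u\right).
\]
\end{corollary}

\begin{proof}
The process $1-e^{-\lambda Y_t}$ satisfies \eqref{L} on $S=[0,1)$ with $h(y)=\min\{y,(\beta(v)-1)e^{-\lambda v}\}$ at $y=1-e^{-\lambda v}$. For $z=1-e^{-\lambda u}$,
\[
h^\eta(z)\le\sup_{v\ge u}\bigl((\beta(v)-1)e^{-\lambda v}+\eta(e^{-\lambda u}-e^{-\lambda v})\bigr)\le e^{-\lambda u}(\eta+\varepsilon(u)).
\]
Insert this and $\mathrm{d}z=\lambda e^{-\lambda u}\dd u$ into \eqref{eq:L}.
\end{proof}

\section{Applications of the Tail Bounds}\label{sec:appl}

We give one application for each tail. The first uses a position-dependent mgf. The second uses the majorant over levels and the optimality statement.

\subsection{Multiplicative Drift, OneMax and Linear Functions}

An upper bound of $\delta X_t$ on the drift does not keep a process from jumping to $0$ within about $1/\delta$ steps, so a useful lower tail bound needs a further hypothesis. One moment condition suffices. The process may move in both directions and may have unbounded steps.

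\begin{theorem}[Multiplicative Drift, Lower Tail]\label{thm:multlow}
Let $(X_t)$ be a non-negative adapted process with $X_0=x_0>0$, and let $\Delta_t:=X_t-X_{t+1}$. Suppose that $\delta,c>0$ and $\kappa\ge0$ satisfy, on $\{T>t\}$ for all $t$,
\[
E(\Delta_t\mid\F_t)\le\delta X_t\left(1+\kappa\frac{X_t}{x_0}\right),\qquad
E\bigl(\Delta_t^2e^{\Delta_t^+/c}\mid\F_t\bigr)\le c\,\delta X_t.
\]
Then for all real $r$,
\[
\Pr\left(T\le\frac{\ln(x_0/c)-r}{\delta}\right)\le\exp\bigl(3-e^{r-\kappa-3/2}\bigr).
\]
\end{theorem}

\begin{proof}
Let $\tau:=(\ln(x_0/c)-r)/\delta$ and $\lambda:=e^{r-\kappa-3/2}-2$. The claim is trivial unless $\tau\ge0$ and $\lambda\ge1$. Put $A:=(\lambda+2)c$ and $Y_t:=\ln(\max\{X_t,A\}/A)$. Then $y_0=\delta\tau+\kappa+3/2$, and $Y$ reaches $0$ no later than~$X$.

Let $f(y):=y^{-\lambda}$ for $y\ge A$, continued by its tangent below~$A$. Suppose $X_t=x>A$. If $y\ge A$ lies between $x$ and $X_{t+1}$, then $x/y\le1+\Delta_t^+/A$, so
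\[
\frac{f''(y)}{f(x)}=\frac{\lambda(\lambda+1)}{x^2}\left(\frac xy\right)^{\lambda+2}\le\frac{\lambda(\lambda+1)}{x^2}\,e^{\Delta_t^+/c}.
\]
Below $A$ we have $f''=0$. Taylor's formula gives
\[
e^{\lambda(Y_t-Y_{t+1})}\le\frac{f(x-\Delta_t)}{f(x)}\le1+\frac{\lambda\Delta_t}{x}+\frac{\lambda(\lambda+1)}{2x^2}\Delta_t^2e^{\Delta_t^+/c}.
\]
The conditional expectation of the right-hand side is at most $1+\lambda\delta(1+\kappa x/x_0+A/(2x))$. So Corollary~\ref{cor:mgf} applies with
\[
\eta:=\lambda\delta,\qquad\beta(v):=1+\eta\bigl(1+\kappa e^{v-y_0}+e^{-v}/2\bigr).
\]
Since $\lambda\ge1$, we have $\varepsilon(u)=\eta(\kappa e^{u-y_0}+e^{-u}/2)$. By $1/(1+s)\ge1-s$, the integral in the corollary is at least $y_0-\kappa-1/2=\delta\tau+1$. Hence $\Pr(T\le\tau)\le e^{\lambda\delta\tau-\lambda(\delta\tau+1)}=e^{-\lambda}$.
\end{proof}

As an illustration, consider the (1+1)~EA. It starts from a uniformly random string in $\{0,1\}^n$. In each step it flips every bit independently with probability $1/n$ and keeps the result unless the objective value decreases. For linear objective functions, \cite{LW} bounds the probability of finishing $ren$ steps before time $en\ln n$ by $O(e^{-r/2})$. The next bound decays doubly exponentially. For \OneMax{}, the sum of the bits, this matches the shape of the known limit law~\cite{Hwang}, but our bound holds for all $n$ and~$r$.

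\begin{corollary}
Let $n\ge2$ and $r\ge0$. On every linear function with non-zero weights, the optimization time of the (1+1)~EA satisfies
$\Pr(T\le en\ln n-ren)\le\exp(4-e^{r-9})$.
\end{corollary}

\begin{proof}
Among these functions, \OneMax{} has the stochastically smallest optimization time~\cite[Theorem~6.2]{Witt}, so we only treat \OneMax. We may assume $r\le\ln n$. Let $X_t$ count the zeros, and condition on $X_0=x_0\ge n/4$.

Given $X_t=x$, we have $0\le\Delta_t\le B$, where $B\sim\mathrm{Bin}(x,1/n)$ is the number of flipped zeros. If $B=1$, progress requires that no other bit flips. With $\delta:=1/(e(n-1))$ and $q:=e^{1/8}$,
\begin{align*}
E(\Delta_t\mid\F_t)&\le\frac xn\Bigl(1-\frac1n\Bigr)^{n-1}+E(B(B-1))\le\delta x+\frac{x^2}{n^2}\le\delta x\Bigl(1+\frac{ex}{x_0}\Bigr),\\
E(B^2q^B)&\le\Bigl(\frac{x^2}{n^2}q^2+\frac xnq\Bigr)e^{q-1}\le2.8\,\frac xn\le8\delta x.
\end{align*}
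So Theorem~\ref{thm:multlow} applies with $\kappa=e$ and $c=8$. Moreover,
\[
en(\ln n-r)\le\frac{\ln n-r+1}{\delta}\le\frac{\ln(x_0/8)-(r-1-\ln32)}{\delta}.
\]
As $1+\ln32+e+3/2<9$, the conditional probability is at most $\exp(3-e^{r-9})$. Finally, Hoeffding's inequality gives $\Pr(X_0<n/4)\le e^{-n/8}\le\exp(-e^{r-9})$.
\end{proof}

The doubly exponential form in Theorem~\ref{thm:multlow} is best possible. Suppose each of $n$ items is removed independently with probability $\delta=1/n$ per step. The bound on $E(B^2q^B)$ above shows that the hypotheses hold with $\kappa=0$ and $c=8$. Here $\Pr(T\le t)=(1-(1-1/n)^t)^n$, so for fixed $r$ the probability in the theorem tends to $\exp(-8e^r)$.

\subsection{An Application to Drift Bounds by Levels}

Drift is often estimated level by level, which makes $h$ a step function. Such a function is neither convex nor concave, and $h(x)/x$ is not monotone. The following example shows that smoothing it can give the wrong exponent.

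\begin{theorem}\label{thm:steps}
Let $S=\{0\}\cup[2,\infty)$ and $h(x)=2^{j-1}/j$ for $x\in S$ with $2^{j-1}<x\le2^j$. Let $\gamma:=4\ln2-2$. Then, as $t\to\infty$,
\[
P_t(2)=O\bigl(e^{-\sqrt{\gamma t}}\bigr)\qquad\text{and}\qquad P_t(2)=\Omega\bigl(t^{-1/2}e^{-\sqrt{\gamma t}}\bigr).
\]
\end{theorem}

In particular, no bound of the form $C\beta^t$ with $\beta<1$ follows from this drift condition. The bound from~\cite[Proposition~2.2]{DFMS} is of order $1/H^{-1}(t)$, where $H$ is a primitive of $1/\varphi$ for a concave minorant $\varphi>0$ of~$h$. Every such minorant is at most $(1+o(1))x/(2\log_2x)$. This yields at best the exponent $(1+o(1))\sqrt{t\ln2}$, and $\ln2<\gamma$.

\begin{proof}
For $k\ge1$ we have $\rho(2^k)=1/(2k)$. Let $\Pi_k(\eta):=\prod_{j=2}^k(1-\eta j)^{-1}$. Comparing the sum with an integral gives, uniformly for $0\le u\le1/2$,
\[
\ln\Pi_k(u/k)=kJ(u)+O(1),\qquad J(u):=-\int_0^1\ln(1-us)\dd s.
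\]
The function $J$ is convex, with $J(1/2)=1-\ln2$ and $J'(1/2)=\gamma$.

For the upper bound, let $M\in S$ with $2^{k-1}<M\le2^k$, and put $\eta:=1/(2k+6)$. On the block $(2^{j-1},2^j]$, the function $h(y)-\eta y$ is smallest at the right end, where it equals $2^{j-1}(1/j-2\eta)$. These values are non-decreasing for $2\le j\le k$, because $2/(j+1)-1/j\ge1/(j+4)\ge2\eta$ for $2\le j<k$. Hence $h_{\eta,2^k}(z)=2^{j-1}/j-\eta(2^j-z)$ on block $j\ge2$, and the exponential in \eqref{eq:U} at level $2^k$ equals $\Pi_k(\eta)\le\Pi_k(1/(2k))$. As $U_t(M)\le U_t(2^k)$,
\[
\frac{U_t(M)}{M}\le O(1)\exp\left(-\frac{t}{2(k+3)}-\frac{\gamma(k+3)}{2}\right)\le O(1)\,e^{-\sqrt{\gamma t}}
\]
uniformly in $M$. Now apply \eqref{eq:K} and Theorem~\ref{thm:main}(i).

For the lower bound, let $k:=\lceil\sqrt{t/\gamma}\,\rceil$ and let $W$ be an upper $(\eta,2^k)$-potential. By \eqref{eq:rho}, $\eta=u/k$ with $u\le1/2$. For $2\le j\le k$, concavity gives
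\[
(1-\eta)W(2^j)\ge W(m(2^j))\ge\tfrac1jW(2^{j-1})+\bigl(1-\tfrac1j\bigr)W(2^j).
\]
Thus $W(2^k)\ge\Pi_k(\eta)$, and
\[
\ln\bigl((1-\eta)^tW(2^k)\bigr)\ge k\bigl(J(u)-\gamma u\bigr)-O(1)\ge k(1-\ln2-\gamma/2)-O(1),
\]
since $J(u)-\gamma u$ is minimal at $u=1/2$. Therefore
\[
\phi(P_t(2))\ge\Ub_t(2)\ge2^{1-k}U_t(2^k)=\Omega(e^{-\gamma k})=\Omega\bigl(e^{-\sqrt{\gamma t}}\bigr).
\]
Inverting $\phi$ gives the claim.
\end{proof}

\section{Conclusions}

For an arbitrary position-dependent bound on the drift or on the one-step mgf., Theorem~\ref{thm:main} determines both worst-case tails of the hitting time up to a logarithmic factor. This optimality concerns the class of all processes that satisfy a given time-independent condition. A particular process may be more concentrated, but proving that requires more information about it, such as a better transformation $g$ or higher moments. It remains open whether a similar theorem holds when drift and variance are constrained simultaneously, or when steps carry state-dependent costs as in Karp's recurrences.

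\appendix

\section{Existing Tail Bounds as Special Cases}\label{app:special}

We derive the tail bounds (iii) and (iv) of~\cite[Theorem~2]{LW}, with non-strict inequalities. Its other two statements are the additive drift theorem for $E(T)$, which we leave unchanged. In the notation of~\cite{LW}, $T_a$ is the first time with $X_t\le a$. Fix the initial state $X_0>a$ and a time $t\ge1$. Put $G_s:=g(X_s)-g(a)$, so that $G_s>0$ for $s<T_a$. For positive numbers $\beta(r)$ let $B_s:=\prod_{r<s}\beta(r)$.

\medskip
\noindent\textbf{Upper tail.} Suppose $E(e^{-\lambda(G_s-G_{s+1})}\mid\F_s)\le\beta(s)$ on $\{T_a>s\}$. Let $\bar\beta:=\min\{1/2,\beta(0),\dots,\beta(t-1)\}$ and $c_s:=\bar\beta^s/B_s$, so that $c_0\ge\dots\ge c_t$. Put $Z_s:=c_se^{\lambda G_s}$ if $s<T_a$ and $s\le t$, and $Z_s:=0$ otherwise. This process satisfies \eqref{U} on $\{0\}\cup[c_t,\infty)$ with $h(z)=(1-\bar\beta)z$. By \eqref{eq:mult},
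\[
\Pr(T_a>t)\le\bar\beta^tZ_0/c_t=B_te^{\lambda G_0},
\]
which is their statement (iii).

\medskip
\noindent\textbf{Lower tail.} Suppose $E(e^{\lambda(G_s-G_{s+1})}\mid\F_s)\le\beta(s)$ on $\{T_a>s\}$ and, as in their proof, $G_{T_a}\le0$. Then $N_s:=\min\{1,e^{-\lambda G_s}\}/B_s$, stopped at $T_a$, is a supermartingale. Let $B:=\max_{1\le s\le t}B_s$. The process $Z_s:=(1-BN_s)^+$ satisfies \eqref{L} on $[0,1]$ with $h=0$, and $Z_{T_a}=0$ if $T_a\le t$. Here $h^\eta(z)=\eta(1-z)$, so \eqref{eq:L} gives
\[
\Pr(T_a\le t)\le1-Z_0\le e^{-\lambda G_0}\max_{1\le s\le t}B_s.
\]
Their statement (iv) has the sum of the $B_s$ in place of the maximum. For $\beta\ge1$ we also obtain their sharper bound for absorbing targets, without assuming absorption.

\section{Standard Results}\label{app:std}

The following lemma is a discrete form of the known fact that Chernoff bounds lose little on log-concave tails. We prove it to obtain the explicit constant.

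\begin{lemma}\label{lem:chernoff}
Let $(a_j)_{j\in\mathbb{Z}}$ be a non-increasing, non-constant, log-concave sequence in $[0,1]$. Then $\inf_{0<q<1}(1-q)\sum_jq^{-j}a_j\le\phi(a_0)$.
\end{lemma}

\begin{proof}
If $a_0=0$, the expression is at most $q$; let $q\to0$. If $a_{-1}=a_0>0$, then $a_j=a_0$ for all $j\le0$, and these terms contribute~$a_0$. As the sequence is log-concave and not constant, it decays geometrically for $j\to\infty$. So the contribution of the other terms vanishes as $q\to1$.

Otherwise $\ell:=-\ln a_0$ and $r:=\ln(a_{-1}/a_0)$ are positive, and log-concavity gives $a_j\le\min\{1,e^{-\ell-rj}\}$. Take $q=e^{-\theta}$ with $\theta:=r\ell/(1+\ell)$. Since $(1-q)q^{-j}=\int_{j-1}^j\theta e^{\theta u}\dd u$, the expression is at most
\[
\int_{-\infty}^\infty\theta e^{\theta u}\min\{1,e^{-\ell-ru}\}\dd u=\frac{e^{-\theta\ell/r}}{1-\theta/r}=(1+\ell)e^{-\ell^2/(1+\ell)}\le e(1+\ell)e^{-\ell}=\phi(a_0).\qedhere
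\]
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BC} S.~Brazitikos and G.~Chasapis. Sharp estimates for the Cram\'er transform of log-concave measures and geometric applications. Preprint, 2024.
\bibitem{CD} S.~Chaudhuri and D.~Dubhashi. Probabilistic recurrence relations revisited. \emph{Theoret.\ Comput.\ Sci.} 181:45--56, 1997.
\bibitem{DG} B.~Doerr and L.~A. Goldberg. Adaptive drift analysis. \emph{Algorithmica} 65:224--250, 2013.
\bibitem{DFMS} R.~Douc, G.~Fort, E.~Moulines and P.~Soulier. Practical drift conditions for subgeometric rates of convergence. \emph{Ann.\ Appl.\ Probab.} 14:1353--1377, 2004.
\bibitem{DS} L.~E. Dubins and L.~J. Savage. \emph{How to Gamble If You Must}. McGraw-Hill, 1965.
\bibitem{Hajek} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv.\ Appl.\ Probab.} 14:502--525, 1982.
\bibitem{HeYao} J.~He and X.~Yao. Drift analysis and average time complexity of evolutionary algorithms. \emph{Artif.\ Intell.} 127:57--85, 2001.
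\bibitem{Hwang} H.-K. Hwang, A.~Panholzer, N.~Rolin, T.-H. Tsai and W.-M. Chen. Probabilistic analysis of the (1+1)-evolutionary algorithm. \emph{Evol.\ Comput.} 26:299--345, 2018.
\bibitem{Karlin} S.~Karlin. \emph{Total Positivity}. Stanford University Press, 1968.
\bibitem{Karp} R.~M. Karp. Probabilistic recurrence relations. \emph{J.~ACM} 41:1136--1150, 1994.
\bibitem{Keilson} J.~Keilson. Log-concavity and log-convexity in passage time densities of diffusion and birth-death processes. \emph{J.~Appl.\ Probab.} 8:391--398, 1971.
\bibitem{KoetzingConc} T.~K\"otzing. Concentration of first hitting times under additive drift. \emph{Algorithmica} 75:490--506, 2016.
\bibitem{KoetzingSurvey} T.~K\"otzing. Theory of stochastic drift. arXiv:2406.14589, 2024.
\bibitem{KW} T.~K\"otzing and C.~Witt. Improved fixed-budget results via drift analysis. \emph{Proc.\ PPSN}, 2020. arXiv:2006.07019.
\bibitem{LW} P.~K. Lehre and C.~Witt. General drift analysis with tail bounds. arXiv:1307.2559. Theorem numbers refer to the 2018 version.
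\bibitem{Lengler} J.~Lengler. Drift analysis. In \emph{Theory of Evolutionary Computation}, Springer, 2020. arXiv:1712.00964.
\bibitem{Pratt} J.~W. Pratt. Risk aversion in the small and in the large. \emph{Econometrica} 32:122--136, 1964.
\bibitem{Witt} C.~Witt. Tight bounds on the optimization time of a randomized search heuristic on linear functions. \emph{Combin.\ Probab.\ Comput.} 22:294--318, 2013.
\end{thebibliography}

\end{document}
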